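# From Known to Unknown Conditions: Sharp Error Rates for Separating Twin Events

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu et al. prove that a time-locked trajectory score ranks a physical event above its twin with error $O(1/\tau)$, where $\tau=\delta^2T/\Gamma$. Here $T$ is the window, $\delta$ is the event gap, and $\Gamma/T$ bounds the variances of five time averages. Their theorem subtracts the true mean of each stream, whereas their method, CounterPoint, subtracts the mean of the window. We determine the best worst-case error under their assumptions in both situations, for discrete-time tokens in $\mathbb R^k$ with $k\ge4$, $\delta\le1/4$ and $\Gamma\ge32$. With known means it is of order $\min\{1,1/\tau\}$. With unknown, unrestricted means and independent twins it is of order $\min\{1,\sqrt{k/\tau}\}$, and demeaning attains it. With unknown means and a shared drive it is at least $1/8$ for every rule and every window. In this last regime, CounterPoint's trajectory score can converge arbitrarily slowly on a recording where the score in the theorem converges exponentially fast. We obtain matching rates for every moment order $p\ge2$, provided $\Gamma\ge16p$.

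## 1 Introduction

Two executions of a physical interaction under one condition are called *twin events*. Zhu et al. [1] ask a model to match a query, such as the sound of one execution, to the correct one of two candidate recordings. They show that smoothly pooled points stall at an accuracy below one. In contrast, the error of a time-locked trajectory score is at most $125\,\Gamma/(\delta^2T)$.

The score in this bound is centered at the *condition layer*, the stationary mean of each stream. A model that meets a new texture does not know that mean, so CounterPoint substitutes the window average. For the resulting score, [1, Proposition 2] proves almost sure convergence but gives no rate. This leaves a basic question:

***How fast can any rule separate twin events, and what does it cost not to know the condition?***

The answer depends on what the twins share. Our contributions are:

- **The $1/T$ bound is optimal.** On one fixed recording, every rule has error at least a constant times $\min\{1,1/\tau\}$ at every window (Theorem 1).
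- **An unknown condition costs a square root.** For independent twins the optimal rate is $\sqrt{k/\tau}$ (Theorem 2). A small error $\varepsilon$ then requires $\tau\asymp k/\varepsilon^2$ instead of $\tau\asymp1/\varepsilon$.
- **A shared drive leaves no uniform guarantee.** If the condition is unknown, every rule has worst-case error at least $1/8$. At CounterPoint's dimension $k=64$, the worst-case error of its trajectory score exceeds $98\%$ on all long windows (Theorem 3).

These are worst-case results under the assumptions in the supplement of [1], in the parameter range stated above. They contradict no theorem there. Section 4 gives three additional hypotheses, each of which restores a guarantee.

## 2 Related Work

**Twin events and dependence tests.** The upper bound of [1] is the only rate for this problem that we know of. Jiao, Wu and Xu [2] characterize when dependence can be detected from two unordered samples, which concerns pooled points. Yao and Zhou [3] test the independence of two processes. Shah and Peters [4] show that conditional independence is untestable without restrictions. Our obstruction is different, because the gap is guaranteed and the problem is easy once one vector is known. Brody [5] observed that slow covariation within trials can imitate synchrony, and our examples use a related effect.

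**Deviations of dependent sums.** Lesigne and Volný [6] show that the rate $T^{-p/2}$ is essentially optimal for $L^p$ martingale differences. Towers and renewal chains give sharp moment and deviation bounds for bounded observables [7, 8]. Theorem 1 borrows their long excursions. At $p=2$, the case of [1], such excursions normally add a logarithm to the variance, which we cancel with Haar functions. Herrndorf [9] constructed uncorrelated mixing sequences with anomalous sums, and Krengel [10] showed that the ergodic theorem has no rate. These works concern a given sum. Our minimax bounds concern every decision rule, and in Theorem 3 all five averages concentrate exponentially.

**Mean correction.** Hosking [11] analyzed the bias that demeaning causes in the sample autocovariances of long-memory series. We assume no memory bound on the streams themselves and control the bias through the twin instead. The inequality that does this rests on the fact that the 2-summing norm of a $k$-dimensional normed space is $\sqrt k$ [12]. We pass from demeaned rules to all rules by the Hunt–Stein averaging argument [13].

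## 3 Known Conditions Converge, Unknown Conditions Can Stall

### 3.1 The $1/T$ Bound Is Optimal

We use the model of [1] on its discrete token clock. An event $x$ is a stationary process with a latent factor $u$, the drive. Its twin $x'$ is a conditionally independent copy given $u$. The query $g_q(t)$ and the true candidate $g_c(t)$ are observables of $x$ in $\mathbb R^k$. The false candidate $g_{c'}(t)$ is the observable $g_c$ read from $x'$. We call this joint law a *recording*.

Write $g_m(t)=\theta_m+y_m(t)$, where $\theta_m=\mathbb E g_m(t)$ is the condition layer. Scale so that $\mathbb E|y_m(t)|^2=1$. With $\langle a,b\rangle=T^{-1}\sum_{t=1}^Ta(t)\cdot b(t)$, the five averages of [1] are
$$n=\langle y_q,y_c\rangle,\qquad n'=\langle y_q,y_{c'}\rangle,\qquad w_m=\langle y_m,y_m\rangle\quad(m=q,c,c').$$
The event gap is $\delta=\mathbb En-\mathbb En'$. Let $\mathcal C$ be the class of recordings with gap $\delta>0$ and arbitrary condition layers that satisfy the following.

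- **(M)** The pair $(x,x')$ is mixing.
- **(A)** At every window length $t$, each of the five averages $X$ satisfies $\|X-\mathbb EX\|_p\le\sqrt{\Gamma/t}$.

Condition (M) implies (M1) and (M2) of [1], and (A) with $p=2$ is their (A3). Let $\mathcal C_{\rm free}\subset\mathcal C$ consist of the recordings whose twins are independent, which is their free-hand regime. Throughout,
$$p\ge2,\qquad k\ge4,\qquad \delta\le\tfrac14,\qquad\Gamma\ge16p,\qquad\tau=\delta^2T/\Gamma .$$
The upper bounds use neither (M) nor the restrictions on $k$, $\delta$ and $\Gamma$.

A *rule* sees $T$ tokens of the query and of both candidates, with the candidates in random order, and names one candidate. It may be randomized and may depend on $T,k,\delta,\Gamma,p$. Our upper bounds count ties as errors.

**Theorem 1 (Known condition).**

(i) *On $\mathcal C$, the rule that compares $n$ with $n'$ has error at most $(4/\tau)^{p/2}$. It needs to know only $\theta_q$.*

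(ii) *There is one recording in $\mathcal C_{\rm free}$ on which, for every $T$, every rule has error at least*
$$\tfrac1{16}\min\{1,\,1/(128\tau)\}^{p/2},$$
*even if the rule knows the recording's law.*

Supp. A contains the proofs. In the example, the coupling between the modalities switches off for stretches of every dyadic scale. An adjacent stretch of doubled coupling compensates for each one, so the variance stays small.

### 3.2 An Unknown Condition Costs a Square Root

Let $\bar y_m$ be the window mean of $y_m$. The demeaned trajectory $\hat y_m=y_m-\bar y_m$ can be computed without $\theta_m$. Let $\hat n,\hat n',\hat w_m$ be the five averages of these trajectories. Then
$$\hat n=n-\bar y_q\cdot\bar y_c,\qquad \hat n'=n'-\bar y_q\cdot\bar y_{c'}.\tag{1}$$
The *demeaned inner product* compares $\hat n$ with $\hat n'$. The *demeaned cosine*, which is CounterPoint's trajectory score, compares $\hat n/\sqrt{\hat w_q\hat w_c}$ with $\hat n'/\sqrt{\hat w_q\hat w_{c'}}$.

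**Theorem 2 (Unknown condition, independent twins).**

(i) *On $\mathcal C_{\rm free}$, the demeaned inner product has error at most $(25k/\tau)^{p/4}$. The demeaned cosine has error at most*
$$2(25k/\tau)^{p/4}+\big(350/(\delta^2\tau)\big)^{p/2}.$$

(ii) *For every $T$, every rule has worst-case error over $\mathcal C_{\rm free}$ at least*
$$\tfrac1{32}\min\{1,\,k/(60p^2\tau)\}^{p/4}.$$

(iii) *For $p=2$, there is one recording in $\mathcal C_{\rm free}$ on which the demeaned cosine has error at least $c_0/\sqrt T$ for all large $T$, with $c_0>0$.*

The demeaned inner product is therefore minimax optimal up to a factor depending only on $p$. So is the cosine, once $T$ is large enough for its first term to dominate.

The square root has a simple source. Suppose that with probability $\pi$ the event evidence sits in the window means. Demeaning then fails with probability of order $\pi$. Assumption (A) notices this only when it happens to both twins at once, which has probability $\pi^2$.

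### 3.3 A Shared Drive Removes Every Rate

**Theorem 3 (Unknown condition, shared drive).**

(i) *For every $T$, every rule has worst-case error over $\mathcal C$ at least $1/8$.*

(ii) *Let $a_T\to0$ be positive with $\sup_Ta_T<1/8$. There is one recording in $\mathcal C$ such that, for every $T$:*

- *the exactly centered cosine of [1] has error at most $e^{-\delta^2T/8}$;*
- *every rule that sees the query only through $\hat y_q$ has error at least $a_T$, even if it knows the law.*

(iii) *The worst-case error of the demeaned cosine over $\mathcal C$ has lower limit at least $1-1/(k-2)$ as $T\to\infty$.*

Through the drive, a twin can agree with the query as closely as the true candidate does. In our example the product of the window means cancels this false agreement, and demeaning discards that product. Part (i), like Theorem 2(ii), also covers any combination of point and trajectory scores computed from the tokens.

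## 4 Restoring the Guarantee

**Proposition 1 (Three repairs).** *Consider a recording in $\mathcal C$, with any drive.*

(a) *Suppose (A) holds for $n'$ also when the twin is shifted by any lag. Then the demeaned inner product has error at most $(25k/\tau)^{p/4}$.*

(b) *Suppose $\bar y_q\cdot\bar y_c$ and $\bar y_q\cdot\bar y_{c'}$ have $L^p$ norm at most $\sqrt{\Gamma/T}$. Then it has error at most $(16/\tau)^{p/2}$.*

(c) *Suppose $\theta_q=\theta_c$ in our scaling, with the common value unknown. Then choosing the candidate nearest to the query in Euclidean distance, without demeaning, has error at most $(9/\tau)^{p/2}$.*

*Under its own hypothesis, each bound (capped at 1) is optimal up to a factor depending only on $p$.*

## 5 Conclusion

The five averages of [1] guarantee the rate $1/T$ when the condition is known, and no rule improves on it. When the condition is unknown, they guarantee exactly $T^{-1/2}$ for independent twins and no rate for twins with a shared drive. A guarantee for CounterPoint in the shared-drive regime therefore needs a further assumption, such as control of the window means.

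# Supplementary Material

## A Proofs

We first collect the tools and then prove the results in their order of appearance.

### A.1 Settings and notations

**Moments.** For martingale differences $D_i$ and $p\ge2$, Rio's inequality [14] states that
$$\Big\|\sum_iD_i\Big\|_p^2\le(p-1)\sum_i\|D_i\|_p^2.\tag{S1}$$
In particular, a sum of $t$ conditionally independent, conditionally centered terms bounded by 2 has $L^p$ norm at most
$$2\sqrt{pt}\le\tfrac12\sqrt{\Gamma t}.\tag{S2}$$

**Signs.** The sequences $\xi_t$ and $\zeta_t$ consist of independent fair signs. We write $\xi_t^{[\varrho]}$ for $\xi_t$ times a fresh sign of mean $\varrho$. This is again a fair sign, with correlation $\varrho$ to $\xi_t$.

**Block processes.** A *block process* is the stationary concatenation of i.i.d. finite words whose lengths are integrable and have greatest common divisor 1. The block covering a given instant has the length-biased law, and the instant is uniform within it. This *covering law* can be prescribed freely, subject to the divisor condition: divide it by the length and normalize. The pair (block, position) is an aperiodic, positive recurrent, regenerative Markov chain, so it is $\beta$-mixing [15].

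Each example is built from finitely many independent block processes and i.i.d. sequences. Those assigned to the drive are shared, and the twin has fresh copies of the others. Hence (M) holds. Every example also has $|y_m(t)|=1$, so $w_m=1$ and (A) needs checking only for $n$ and $n'$. Unused coordinates are zero.

**Lemma 1 (Decoupling).** *Let $U,V$ be random vectors in $\mathbb R^k$ with $V\in L^p$, $p\ge2$. Let $V'$ be a copy of $V$ independent of $U$. Then*
$$\|U\cdot V\|_{p/2}\le\sqrt k\,\|U\cdot V'\|_p .$$

*Proof.* Projecting onto the span of the support of $V$, we may assume that $N(z)=\|z\cdot V\|_p$ is a norm. Put
$$s=\max_{N(z)\le1}|z\cdot V|,\qquad S=\mathbb Es^p<\infty,\qquad M=\mathbb E[s^{p-2}VV^\top].$$
The matrix $M$ is positive definite, and Hölder's inequality gives $z^\top Mz\le S^{1-2/p}N(z)^2$. Since $(z\cdot V)^2\le(z^\top Mz)(V^\top M^{-1}V)$, we get
$$s^2\le S^{1-2/p}\,V^\top M^{-1}V.$$
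Multiplying by $s^{p-2}$ and taking expectations gives $S\le kS^{1-2/p}$, that is, $\|s\|_p\le\sqrt k$. Finally, $|U\cdot V|\le N(U)s$ and $\|N(U)\|_p=\|U\cdot V'\|_p$. The Cauchy–Schwarz inequality finishes the proof. ∎

**Lemma 2 (Indistinguishable candidates).** *Draw a recording at random from a finite family with $\theta_q=\theta_c=0$ and $|y_q(t)|\le1$. Suppose that, given an event $A$, the law of $(\hat y_q,y_c,y_{c'})$ on $[1,T]$ is unchanged by swapping the candidates. Then:*

(a) *Every rule that sees the query only through $\hat y_q$ has average error at least $\Pr[A]/2$.*

(b) *Every rule has worst-case error at least $\Pr[A]/2$ over this family with arbitrary $\theta_q$ added.*

*Proof.* Given $A$, the data in (a) are independent of the order of the candidates. The rule therefore errs with conditional probability $1/2$.

For (b), draw $\theta_q$ uniformly from $[-R,R]^k$. The observed query is $\hat y_q+(\bar y_q+\theta_q)$. Given the three centered streams, the law of $\bar y_q+\theta_q$ is within total variation $k/R$ of that of $\theta_q$. Replacing the first by the second turns the rule into a randomized rule of the kind in (a). So its average error is at least $\Pr[A]/2-k/R$. Let $R\to\infty$. ∎

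### A.2 Theorem 1: known condition

**Part (i).** We have $n-n'=\langle g_q-\theta_q,\,g_c-g_{c'}\rangle$, and (A) gives $\|n-n'-\delta\|_p\le2\sqrt{\Gamma/T}$. Apply Markov's inequality.

**Part (ii).** *Step 1 (construction).* Set
$$L_0=\lfloor\Gamma/(16\delta^2)\rfloor\ge\Gamma/(32\delta^2),\qquad L_j=2^jL_0,\qquad\lambda=2^{-p/2}.$$
Define a block process $\varphi_t$ by its covering law.

- With probability $1/2$, the block is the single symbol $0$.
- With probability $\frac12(1-\lambda)\lambda^j$, for $j\ge0$, it consists of $L_j$ copies of a fair sign followed by $L_j$ copies of the opposite sign.

Take a trivial drive and put
$$y_q(t)=\xi_t,\qquad y_c(t)=\xi_t^{[\delta(1+\varphi_t)]}.$$
The event gap is $\delta$.

*Step 2 (the moment bound).* Let $L$ be the half-length of the covering block, with $L=0$ for the symbol $0$. Then $\Pr[L\ge z]\le\frac12(L_0/z)^{p/2}$ for all $z>0$, so
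$$\mathbb E\min(t,L)^p=\int_0^tpz^{p-1}\Pr[L\ge z]\,dz\le(L_0t)^{p/2}.$$
Complete blocks sum to zero. Only the blocks covering $1$ and $t$ can contribute to $\sum_{s=1}^t\varphi_s$, so this sum has $L^p$ norm at most $2\sqrt{L_0t}$. Given $\varphi$, the products $y_q(s)y_c(s)$ are independent with means $\delta(1+\varphi_s)$. By (S2),
$$\Big\|\sum_{s=1}^t\big(y_q(s)y_c(s)-\delta\big)\Big\|_p\le2\delta\sqrt{L_0t}+\tfrac12\sqrt{\Gamma t}\le\sqrt{\Gamma t}.$$
The twin products are independent fair signs. Hence (A) holds.

*Step 3 (a window without evidence).* Let $A$ be the event that $\varphi\equiv-1$ on $[1,T]$. Given $A$, the three streams are independent fair signs, so every rule errs with probability $1/2$.

If the block covering instant 1 has $L\ge2T$, then $A$ has conditional probability at least $(L-T+1)/(2L)\ge1/4$. The least $j$ with $L_j\ge2T$ either equals $0$ or has $L_j<4T$. Therefore
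$$\Pr[L\ge2T]\ge\tfrac12\min\{1,L_0/(4T)\}^{p/2}.$$
Since $L_0/(4T)\ge1/(128\tau)$, multiplying the three factors proves the bound. ∎

**Remark (summable autocovariances).** Lemma 1 of [1] derives (A3) from a stronger hypothesis: the absolute autocovariances of each integrand sum to at most $\Gamma$. At $p=2$ our example satisfies this too.

Put $\Lambda_L(\ell)=(L-|\ell|)_+$. Blocks of type $j$ occur at rate $L_0/(8L_j^2)$ and have autocorrelation $4\Lambda_{L_j}-\Lambda_{2L_j}$. Distinct blocks are uncorrelated, so the covariance telescopes:
$$\mathbb E\varphi_0\varphi_\ell=\frac{L_0}2\sum_{j\ge0}\Big(\frac{\Lambda_{L_j}(\ell)}{L_j^2}-\frac{\Lambda_{L_{j+1}}(\ell)}{L_{j+1}^2}\Big)=\frac12\Big(1-\frac{|\ell|}{L_0}\Big)_+ .$$
Thus all five autocovariance sequences are nonnegative. Each sums to its long-run variance, which (A) bounds by $\Gamma$. They are nonnegative in all later examples as well. At $p=2$, every lower bound in this paper therefore holds under the stronger hypothesis.

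### A.3 Theorem 2: independent twins

**Part (i).** Write $\varepsilon=\sqrt{\Gamma/T}$. Independence gives $\mathbb En'=0$ and $\mathbb En=\delta$.

*Step 1 (the twin controls the means).* Split
$$\bar y_q\cdot\bar y_{c'}=T^{-2}\sum_{s,t=1}^Ty_q(s)\cdot y_{c'}(t)$$
into the diagonals $t-s=j$. The two streams are independent and stationary. Hence the sum along diagonal $j$ has the law of a zero-lag sum of length $T-|j|$. By (A) and Minkowski's inequality,
$$\|\bar y_q\cdot\bar y_{c'}\|_p\le T^{-2}\sum_{|j|<T}\sqrt{\Gamma(T-|j|)}\le\tfrac43\varepsilon.\tag{S3}$$
The last step compares a trapezoidal sum with the integral of the concave function $\sqrt z$. Lemma 1 now gives $\|\bar y_q\cdot\bar y_c\|_{p/2}\le\frac43\sqrt k\,\varepsilon$.

*Step 2 (the inner product).* By (1),
$$\|\hat n-\delta\|_{p/2}\le\tfrac73\sqrt k\,\varepsilon,\qquad\|\hat n'\|_p\le\tfrac73\varepsilon.\tag{S4}$$
So $\|\hat n-\hat n'-\delta\|_{p/2}\le5\sqrt k\,\varepsilon$, and Markov's inequality gives the first bound.

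*Step 3 (the cosine).* Let $G=\{\hat n>\delta/2,\ w_q\le2,\ w_c\le2\}$. By (S4) and (A),
$$\Pr[G^c]\le(25k/\tau)^{p/4}+2\varepsilon^p .$$
Since $\hat w_m\le w_m$, the Cauchy–Schwarz inequality gives $\hat w_c>\delta^2/8$ on $G$. The two candidates have the same law, so $\Pr[\hat w_{c'}\le\delta^2/8]\le\Pr[G^c]$.

If $G$ holds, $\hat w_{c'}>\delta^2/8$ and $\hat n'<\delta^2/8$, then
$$\hat n/\sqrt{\hat w_c}>\delta/\sqrt8>\hat n'/\sqrt{\hat w_{c'}},$$
and the cosine is correct. Its error is therefore at most
$$2(25k/\tau)^{p/4}+4\varepsilon^p+\big(56\varepsilon/(3\delta^2)\big)^p .$$
The last two terms sum to at most $(350\,\varepsilon^2/\delta^4)^{p/2}$ when $4\delta^4\le1$. For larger $\delta$, split the constants differently. The event $\{w_c\le2\}$ is not needed to bound $\hat w_{c'}$ from below, which reduces $4\varepsilon^p$ to $3\varepsilon^p$. Also $\Pr[\hat n\le\delta/2]\le(22k/\tau)^{p/4}$ by (S4). Whenever the claimed bound is below 1 we have $\tau\ge350$ and $\varepsilon^2\le1/\tau$, since $\delta\le1$. Then $3\varepsilon^p\le2(k/\tau)^{p/4}(25^{p/4}-22^{p/4})$, so the first term absorbs it. Since $\varepsilon^2/\delta^4=1/(\delta^2\tau)$, the second bound follows.

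**Part (ii).** *Step 1 (construction).* Let $d=\lfloor(k-2)/2\rfloor\ge k/5$. Let $S_0,S_1\subset\{3,\dots,k\}$ be disjoint sets of size $d$. Write $Q_\iota$ for the set of vectors with entries $\pm d^{-1/2}$ on $S_\iota$ and zero elsewhere. Put
$$\pi=\tfrac12\min\{1,k/(60p^2\tau)\}^{p/4}.$$
For $\iota\in\{0,1\}$, we define a recording with trivial drive. Blocks have length $2T$ or $2T+1$ with equal probability. Independently of its length, each block carries a constant mark $(U,V,\varrho)$.

- With probability $\pi$ the block is *frozen*: $U=V$ is uniform on $Q_\iota$, and $\varrho=0$.
- Otherwise $U=\pm e_2$ with a fair sign, $V$ is uniform on $Q_{1-\iota}$, and $\varrho=\delta/(1-\delta)$.

Set
$$y_q(t)=\sqrt{1-\delta}\,\xi_te_1+\sqrt\delta\,U_t,\qquad y_c(t)=\sqrt{1-\delta}\,\xi_t^{[\varrho_t]}e_1+\sqrt\delta\,V_t .$$

*Step 2 (the moment bound).* Given the marks, the products $y_q(t)\cdot y_c(t)$ are independent, with mean $\delta$ in both kinds of block. So the gap is $\delta$, and (S2) gives (A) for $n$.

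For $n'$, the first coordinate contributes at most $\frac12\sqrt{\Gamma t}$ to the $L^p$ norm of the sum. The rest is $\delta\sum_{s\le t}U_s\cdot V'_s$, where primes refer to the twin. The product $U\cdot V'$ vanishes unless both blocks are frozen, so (S1) gives
$$\|U\cdot V'\|_p\le\pi^{2/p}\sqrt{p/d}.$$
Condition on the block boundaries of both events and cut $[1,t]$ at all of them. The pieces have lengths $\ell_i\le3T$, so $\sum\ell_i^2\le3Tt$. Each piece begins with a fresh centered value of $U$ or of $V'$, so the contributions of the pieces are martingale differences. By (S1), their sum has norm at most
$$p\,\delta\,\pi^{2/p}\sqrt{3Tt/d}\le\tfrac12\sqrt{\Gamma t}.$$
Both recordings thus lie in $\mathcal C_{\rm free}$.

*Step 3 (symmetry).* Draw $\iota$ uniformly. Let $A$ be the event that $[1,T]$ lies inside one frozen block of the event and inside one unfrozen block of the twin. The window lies inside one block with probability at least $1/2$. Hence $\Pr[A]\ge\pi(1-\pi)/4\ge\pi/8$.

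Given $A$, the demeaned query depends only on $\xi$, and the first coordinates of the three streams are independent. The remaining coordinates of the candidates are constants, uniform on $\sqrt\delta\,Q_\iota$ and $\sqrt\delta\,Q_{1-\iota}$ respectively. Swapping the candidates has the same effect as flipping $\iota$. Lemma 2(b) gives worst-case error at least $\pi/16$.

**Part (iii).** *Step 1 (counter-rotating phases).* Define a Markov chain $(\Omega_t,\Theta_t)$ on $(0,\infty)$ times the circle. With probability $(1+\Omega^2)^{-1/2}$, it keeps $\Omega$ and adds $\arctan\Omega$ to $\Theta$. Otherwise it starts a new block. The new $\Theta$ is uniform, and the new $\Omega$ has the $\mathrm{Gamma}(\frac12,1)$ law reweighted by $1-(1+\Omega^2)^{-1/2}$. This is a block process. In its stationary law, $\Omega\sim\mathrm{Gamma}(\frac12,1)$ and $\Theta$ is uniform and independent of $\Omega$.

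Take a trivial drive. In $\mathbb R\times\mathbb C$, put
$$y_q(t)=\Big(\sqrt{\tfrac23}\,\xi_t,\ \sqrt{\tfrac13}\,e^{i\Theta_t}\Big),\qquad y_c(t)=\Big(\sqrt{\tfrac23}\,\xi_t^{[\varrho_t]},\ \sqrt{\tfrac13}\,e^{-i\Theta_t}\Big),$$
where $\frac23\varrho_t=\delta-\frac13\cos2\Theta_t$, so that $|\varrho_t|\le7/8$. Given the chain, the true products are independent with mean $\delta$. This gives the gap and (A) for $n$.

*Step 2 (the twin product has short memory).* The twin product is white noise of variance $4/9$ plus $\frac13\cos(\Theta_t+\Theta'_t)$. By rotation invariance, the second term has autocovariance $\frac1{18}\operatorname{Re}\,r(\ell)^2$, where $r(\ell)=\mathbb Ee^{i(\Theta_\ell-\Theta_0)}$. A new block contributes zero to $r(\ell)$. For $\ell\ge1$ and an independent $G\sim\mathrm{Gamma}(\ell,1)$, it follows that
$$r(\ell)=\mathbb E(1-i\Omega)^{-\ell}=\mathbb Ee^{i\Omega G}=\mathbb E(1-iG)^{-1/2}.$$
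The number $(1-iG)^{-1/2}$ has modulus at most $G^{-1/2}$ and argument $\frac12\arctan G$. For an independent copy $G'$,
$$0\le\cos\frac{\arctan G+\arctan G'}2\le\frac12\Big(\frac1G+\frac1{G'}\Big).$$
Hence, for $\ell\ge3$,
$$0\le\operatorname{Re}\,r(\ell)^2\le\mathbb EG^{-3/2}\,\mathbb EG^{-1/2}\le\mathbb EG^{-2}=\frac1{(\ell-1)(\ell-2)}.$$
The autocovariances of the twin product are nonnegative and sum to at most $\frac49+\frac7{18}<1$. So (A) holds with $p=2$.

*Step 3 (a slow phase reverses the score).* Let $E_T$ be the event that $\Omega_1\le1/(100T)$, $|\Theta_1|\le1/100$, and $[1,T]$ lies in one block. The Gamma density is of order $\Omega^{-1/2}$ near zero, so $\Pr[E_T]$ is at least a constant times $T^{-1/2}$.

On $E_T$, the phase moves by at most $1/100$, and $\frac23\varrho_t\le-0.08$ throughout the window. The complex coordinate contributes at most $1/300$ in absolute value to each of $\hat n$ and $\hat n'$. Apply Chebyshev's inequality to the signs, given the chains. With conditional probability tending to one,
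$$\hat n\le-0.06,\qquad|\hat n'|\le0.01,\qquad\tfrac12\le\hat w_m\le1\ \text{ for all }m.$$
The cosine then prefers the twin. ∎

### A.4 Theorem 3: shared drive

**Parts (i) and (ii).** *Step 1 (arbitrarily slow blocks).* Replacing $a_T$ by $\sup_{t\ge T}a_t$, assume that it is nonincreasing. Put $h_T=(8a_T)^{1/3}$ and choose $\gamma\in(h_1,1)$. Let $N\ge0$ be a random integer with $\Pr[N\ge T]=h_T/\gamma$ for $T\ge1$. Use the covering length
$$\max\{1,\lceil N/(1-\gamma)\rceil\}.$$
It equals 1 with positive probability, so the divisor condition holds. Given $N\ge T$, the window $[1,T]$ lies in one block with probability at least $\gamma$. Unconditionally, it does so with probability at least $h_T$.

*Step 2 (construction).* The drive consists of $\zeta$ and one such block process, whose blocks carry a uniform mark $(\sigma,\varphi)\in\{1,2\}\times\{\pm1\}$. Each event has its own $\xi$ and its own such block process, whose blocks carry a uniform bit $z$. Put
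$$\beta^2=\delta/2,\qquad\alpha^2=(1-\beta^2)/2,\qquad\varrho=\delta/\alpha^2\le1 .$$
The tokens are as follows.

| | coordinate $\sigma_t$ | coordinate $3-\sigma_t$ | coordinate 3 |
|---|---|---|---|
| $y_q(t)$ | $\alpha\xi_t$ | $\alpha\zeta_t$ | $\beta\varphi_t$ |
| $y_c(t)$ | $\alpha\xi_t^{[\varrho]}$ | $\alpha\zeta_t^{[\varrho z_t]}$ | $\beta(1-2z_t)\varphi_t$ |

*Step 3 (the centered score is accurate).* Condition on the three block processes. The instants are then independent. The true and twin products have conditional means
$$\delta+\delta z_t+\tfrac\delta2(1-2z_t)=\tfrac{3\delta}2,\qquad\delta z'_t+\tfrac\delta2(1-2z'_t)=\tfrac\delta2 .$$
These do not depend on the marks. So the gap is $\delta$, and (S2) gives (A). The margin of the exactly centered cosine is $n-n'$, an average of conditionally independent terms in $[-2,2]$ with mean $\delta$. Hoeffding's inequality bounds its error by $e^{-\delta^2T/8}$.

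*Step 4 (symmetry after demeaning).* Let $A$ be the event that $[1,T]$ lies in one block of each of the three processes, with $z=0$ and $z'=1$. Then $\Pr[A]\ge h_T^3/4=2a_T$. Given $A$ and $(\sigma,\varphi)$, the three coordinates are independent and behave as follows.

- In coordinate $\sigma$, the true candidate has correlation $\varrho$ with the query, and the twin is independent of both.
- In coordinate $3-\sigma$, the candidates exchange these roles.
- In coordinate 3, the demeaned query is zero, and the candidates equal $\beta\varphi$ and $-\beta\varphi$.

Swapping the candidates has the same effect as the map $(\sigma,\varphi)\mapsto(3-\sigma,-\varphi)$, which preserves the law of the mark. Lemma 2(a) gives part (ii). For part (i), fix $T$, choose the sequence with $a_T$ arbitrarily close to $1/8$, and apply Lemma 2(b).

**Part (iii).** Let $d=\lfloor(k-1)/2\rfloor$, and let the drive be $\zeta$. Each event has blocks of length $T^2$ or $T^2+1$, carrying a mark $\psi$ uniform on $\{\pm e_1,\dots,\pm e_d\}$. In $\mathbb R\times\mathbb R^d\times\mathbb R^d$, put
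$$y_q(t)=\tfrac1{\sqrt3}\big(\xi_t,\ \psi_t,\ \zeta_t\psi_t\big),\qquad y_c(t)=\tfrac1{\sqrt3}\big(\xi_t^{[3\delta]},\ \psi_t,\ -\zeta_t\psi_t\big).$$
The last two groups of coordinates cancel in both the true and the twin product. Both products are therefore i.i.d., with means $\delta$ and $0$, and the recording lies in $\mathcal C$.

As $T\to\infty$, both $\psi$ and $\psi'$ are constant on the window with probability tending to one. Demeaning then deletes the middle group. Up to terms that vanish in probability,
$$\hat n=\delta-\tfrac13\le-\tfrac1{12},\qquad\hat n'=-\tfrac13\,\psi\cdot\psi',\qquad\hat w_m=\tfrac23 .$$
So the twin wins unless $\psi=\psi'$, which has probability $1/(2d)\le1/(k-2)$. ∎

### A.5 Proposition 1: three repairs

**(a)** Under the lagged hypothesis, the diagonal sum in (S3) bounds the $L^p$ norm of $\bar y_q\cdot\bar y_{c'}-\mathbb E[\bar y_q\cdot\bar y_{c'}]$ by $\frac43\varepsilon$. Draw two further twins $c''$ and $c'''$ from the same drive, and set
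$$U=\bar y_q,\qquad V=\bar y_c-\bar y_{c'},\qquad V'=\bar y_{c''}-\bar y_{c'''}.$$
The expectations cancel in $U\cdot V'$, so $\|U\cdot V'\|_p\le\frac83\varepsilon$. Given the drive, $V'$ is a copy of $V$ independent of $U$. Apply Lemma 1 conditionally and average with Jensen's inequality to get $\|U\cdot V\|_{p/2}\le\frac83\sqrt k\,\varepsilon$. By (1), $\|\hat n-\hat n'-\delta\|_{p/2}\le5\sqrt k\,\varepsilon$.

**(b)** By (1), $\|\hat n-\hat n'-\delta\|_p\le4\varepsilon$.

**(c)** The difference of the mean squared distances is $w_{c'}-w_c+2(n-n')$. It lies within $6\varepsilon$ of $2\delta$ in $L^p$.

Markov's inequality gives the three bounds. The recordings of Theorem 2(ii) satisfy the hypothesis of (a), because their twins are independent. The recording of Theorem 1(ii) satisfies those of (b) and (c), because $\|\bar y_q\|_p\le\sqrt{p/T}$, its tokens are signs, and its condition layers are zero. This proves optimality. ∎

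## B Scope and outlook

Our examples are $\beta$-mixing, but they share no common mixing rate, and the stated assumptions of [1] require none. If the features are bounded and their own autocovariances are summable, Proposition 1(b) applies with $p=2$ after enlarging $\Gamma$. The short memory that [1] measures on the Cluster recordings is evidence for a hypothesis of this kind. We make no claim that its datasets contain our examples.

We have not determined the optimal constants, the exact worst-case error under a shared drive, or the optimal rate for independent twins with unknown condition when $k\le3$.
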